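# $f$-Divergence Potentials: Convergence of Misspecified Bayesian Learning in Any Dimension, and Why It Needs Logit Choice

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian agent with a wrong model chooses the actions that generate its own data. If its behaviour settles, the limit is a Berk–Nash equilibrium, but general guarantees that it does settle have been largely confined to one-dimensional models. We resolve this question for identified regression models with finitely many actions and smooth stochastic choice. Under logit choice, beliefs and actions converge almost surely to the set of equilibria, and to a single equilibrium if the model is analytic. This holds in every dimension, at every temperature and for every discount factor. The proof uses the correspondence of Fawkes and Hartford between losses on log probabilities and $f$-divergences, which turns the agent's log-likelihood into a potential. We also prove a converse. With three or more actions, every other regular choice rule admits a two-parameter linear Gaussian model in which beliefs almost surely fail to converge.

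## 1 Introduction

Decision makers often learn with models that cannot fit the truth. A firm fits a linear demand curve, a worker overrates their ability, and a bandit algorithm regresses rewards on too few features. The best fit then depends on which actions have been tried, while the actions tried depend on the fit.

The steady states of this loop are the Berk–Nash equilibria of Esponda and Pouzo (2016). Whether learning reaches them is a separate problem, which goes back to the cycling monopolist of Nyarko (1991). Under misspecification the posterior is not a martingale, so the usual convergence argument is unavailable. The main positive results instead use the ordering of a one-dimensional parameter space (Heidhues et al., 2021; Esponda et al., 2021). They do not cover a firm that estimates both the slope and the intercept of demand and chooses among three prices.

Our route to higher dimensions comes from generative modelling. Fawkes and Hartford (2026) show that the on-policy gradient of a convex, translation invariant loss on log probabilities is the gradient of an $f$-divergence. Under logit choice, an agent's payoff estimates are its unnormalised log probabilities. If it believes that noise is additive, its negative log-likelihood is a translation invariant loss on those estimates. The matching $f$-divergence turns out to govern the whole learning process. We make the following contributions:

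- We construct a potential for every regression model under logit choice (Proposition 4.3).
- We prove almost sure convergence of beliefs, choice probabilities and action frequencies, for myopic and forward-looking agents (Theorem 4.5).
- We prove that logit is the only regular choice rule with this guarantee (Theorem 5.2).
- For agents who maximise exactly, we prove that every attracting set of the limiting dynamics contains an equilibrium (Corollary 5.3).

## 2 Related work

**Misspecified learning.** Berk (1966) treats exogenous data. Esponda and Pouzo (2016) introduce the learning model with payoff shocks that we use, and show that stable behaviour must be an equilibrium. Fudenberg et al. (2017) analyse priors on two points, and Heidhues et al. (2018, 2021) prove convergence in one-dimensional models. Fudenberg et al. (2021) characterise possible limit actions and their local stability. Frick et al. (2023) give martingale criteria, with global convergence under an iterated dominance condition.

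Closest to our work, Esponda et al. (2021) show that action frequencies follow a differential inclusion. They deduce convergence for an identified one-dimensional parameter, and give an example in which frequencies cycle. Their theorem allows more general feedback than ours and needs no shocks. Ours allows any dimension and any number of equilibria, with no monotonicity or dominance condition. We know of no earlier global convergence theorem for this class, and no earlier converse.

**On-policy regression and divergences.** For squared error, the gradient identity underlies VarGrad (Richter et al., 2020) and the equivalence of soft Q-learning with policy gradients (Schulman et al., 2017). We take the general correspondence from Fawkes and Hartford (2026). Hu et al. (2025) give a related one for GFlowNets. Standard convergence results for repeatedly refitting on self-generated data require the data distribution to respond weakly to the fit (Perkins and Precup, 2002; Perdomo et al., 2020). Here the response may be arbitrarily strong.

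**Stochastic choice.** The characterisation of logit by independence of irrelevant alternatives is classical (Luce, 1959; McFadden, 1974). For stochastic fictitious play, Hofbauer and Sandholm (2002) prove convergence in several classes of games regardless of the shock distribution. Our converse shows that misspecified learning has no such robustness.

## 3 Motivation in Gaussian Payoff Learning

This section is informal and is not used in the proofs.

**Bayesian updating as off-policy regression.** Suppose action $a$ has true mean payoff $r_a$, while the agent believes its payoff is $N(u_a,1)$ with $u_a=x_a^\top\theta$. After a long history with action frequencies $\sigma$, the posterior is concentrated near the solution of
$$\sum_a\sigma_a(u_a-r_a)x_a=0 .$$
The agent now plays $q_a=e^{u_a/\tau}/Z$, where $Z=\sum_b e^{u_b/\tau}$. In logarithmic time the frequencies therefore move as $\dot\sigma=q-\sigma$.

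**The fit moves along an on-policy gradient.** Differentiate the last display. The contribution of $-\sigma$ vanishes, because the old data are already fitted. With $H=\sum_a\sigma_ax_ax_a^\top$, what remains is
$$\dot\theta=-H^{-1}\sum_aq_a(u_a-r_a)x_a=-\frac1ZH^{-1}\nabla_\theta\Big[\tau\sum_ae^{u_a/\tau}(u_a-r_a-\tau)\Big].$$
Up to constants, the bracket is the KL divergence between the unnormalised measures $e^{u/\tau}$ and $e^{r/\tau}$. The history enters only through a positive definite matrix, so this divergence decreases.

## 4 Generalising to Arbitrary Likelihoods and $f$-Divergences

There are $n$ actions. In each period the agent sees one payoff shock per action, chooses an action $a$, observes an outcome $y$, and receives $U(a,y)$ plus the shock of $a$. The shocks are independent, mean-zero Gumbel variables of scale $\tau>0$. The $i$-th use of $a$ produces $Y_{a,i}\sim P_a$, and these outcomes are independent of each other and of the shocks.

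The agent holds a *regression model*. It believes that the outcome of $a$ has density $\exp(-\ell_a(u_a,y))$, for an unknown vector $u$ in a compact set $V\subset I^n$, where $I$ is a compact interval. A parametric model $\theta\mapsto u(\theta)$ of any dimension is covered by taking $V$ to be its image. The laws $P_a$ need not belong to the model.

The agent starts from a prior $\mu_0$ on $V$ and maximises subjective expected payoff with discount factor $\delta\in[0,1)$. After $t$ periods, $\mu_t$ is its posterior, $\hat\sigma_t$ its empirical action frequency, and $p_t$ the conditional law of its next action.

Let $\pi_a(x)$ be the subjective mean of $U(a,y)$ when $u_a=x$. Define
$$K_a(x)=\mathbb E_{P_a}\ell_a(x,Y),\qquad K(\sigma,u)=\sum_a\sigma_aK_a(u_a),$$
$$Z(u)=\sum_ae^{\pi_a(u_a)/\tau},\qquad q_a(u)=\frac{e^{\pi_a(u_a)/\tau}}{Z(u)} .$$

**Assumption 4.1.**

1. $K_a$ and $\pi_a$ are $C^1$ near $I$. Each $\ell_a(\cdot,y)$ is absolutely continuous on $I$, and $\mathbb E_{P_a}\int_I\big(\ell_a^2+(\partial_x\ell_a)^2\big)dx<\infty$.
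2. For some $c,k>0$, each ball of radius $\varepsilon\le1$ centred in $V$ has prior mass at least $c\varepsilon^k$.
3. For each fully supported $\sigma$, the function $K(\sigma,\cdot)$ has a unique minimiser $\hat u(\sigma)$ on $V$. For each compact set of such $\sigma$ there is $\lambda>0$ with
$$K(\sigma,u)\ge K(\sigma,\hat u(\sigma))+\lambda|u-\hat u(\sigma)|^2\qquad(u\in V).\tag{1}$$

The third condition is identification. It holds automatically if $V$ is convex and each $K_a''$ is continuous and positive. Some such condition is needed, since tied minimisers can prevent beliefs from converging even with exogenous data (Berk, 1966).

**Definition 4.2.** A point $u\in V$ is a (logit) *Berk–Nash equilibrium* if $u=\hat u(q(u))$.

**Proposition 4.3.** *Fix any $x_0\in I$ and set*
$$\boxed{\;\Phi(u)=\sum_a\int_{x_0}^{u_a}e^{\pi_a(x)/\tau}K_a'(x)\,dx\;}$$

1. *The on-policy gradient of the log loss is a positive multiple of $\nabla\Phi$:*
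$$\nabla\Phi(u)=Z(u)\,\nabla_uK(\sigma,u)\big|_{\sigma=q(u)}.\tag{2}$$
*Moreover, uniformly in $u,u'\in V$,*
$$\Phi(u')-\Phi(u)=Z(u)\big[K(q(u),u')-K(q(u),u)\big]+O(|u'-u|^2).\tag{3}$$
2. *Suppose $\pi_a(x)=x$ and $K_a(x)=\mathcal L(x-r_a)$, where $\mathcal L$ is convex, $C^1$ and minimised at zero. Then, up to an additive constant, $\Phi$ is the $f$-divergence*
$$\sum_ae^{r_a/\tau}f\Big(\frac{e^{u_a/\tau}}{e^{r_a/\tau}}\Big),\qquad f(s)=\tau\int_1^s\mathcal L'(\tau\log z)\,dz .$$

The map $\mathcal L\mapsto f$ is that of Fawkes and Hartford (2026), up to their standardisation. We apply it to unnormalised measures, so that the partition function appears only as the scalar factor in (2).

**Example 4.4.** Gaussian subjective noise gives $f(s)=\tau^2(s\log s-s+1)$, as in Section 3. For Laplace subjective noise, suppose the true noise has median zero and continuous distribution function $G$. Then $f'(s)=\tau(2G(\tau\log s)-1)$, a smoothed total variation.

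### 4.1 Almost Sure Convergence

Call the model *analytic* if $K_a$ and $\pi_a$ are real analytic near $I$ and $V$ is subanalytic. For instance, $V$ may be a polytope, an ellipsoid, or the image of a box under an analytic map.

**Theorem 4.5.** *Under Assumption 4.1, for every $\tau>0$ and $\delta\in[0,1)$, there are almost surely points $u_t\in V$ with the following properties.*

1. *Beliefs and behaviour track $u_t$:*
$$\int|u-u_t|\,\mu_t(du)\to0,\qquad p_t-q(u_t)\to0,\qquad\hat\sigma_t-q(u_t)\to0 .$$
2. *$\Phi(u_t)$ converges, and the limit points of $(u_t)$ form a connected set of Berk–Nash equilibria.*
3. *If the model is analytic, or has at most countably many equilibria, then $u_t$ converges to a single equilibrium.*

A constrained fit can rest at a corner of $V$ while the frequencies keep moving, so $\Phi$ alone need not decrease strictly. The proof adds to it the squared gap between past and current behaviour.

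## 5 Generalisation to Other Choice Rules

### 5.1 Smooth Choice

Consider a myopic agent who chooses with probabilities $Q(v)$, where $v$ is its vector of posterior expected payoffs.

**Definition 5.1.** A rule $Q$ is *regular* if it is $C^1$, strictly positive, unchanged by adding a constant to all payoffs, and satisfies $\partial_bQ_a<0$ for $a\ne b$. It is *logit* if $Q_a(v)\propto c_ae^{v_a/\tau}$ for some $c_a,\tau>0$.

Probit choice is regular and is not logit. The same is true of logit mixed with any amount $\varepsilon\in(0,1)$ of uniform exploration.

**Theorem 5.2.** *Let $n\ge3$ and let $Q$ be regular.*

1. *If $Q$ is logit, beliefs and action frequencies converge almost surely in every analytic model satisfying Assumption 4.1.*
2. *Otherwise, there is an analytic model satisfying Assumption 4.1 in which, almost surely, none of $\mu_t$, $p_t$ and $\hat\sigma_t$ converges. In this model the payoff is the outcome, both true and subjective noise are $N(0,1)$, and the subjective means are affine in a parameter with uniform prior on a disc.*

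The obstruction is integrability. Whenever independence of irrelevant alternatives fails, the on-policy gradient has non-zero curl on some two-dimensional model. We use this curl to rotate beliefs around a unique, repelling equilibrium.

### 5.2 Exact Maximisation

Now remove the shocks. Let $\mathcal B(\sigma)$ be the set of distributions over those actions that are myopically optimal for some belief supported on $\arg\min_VK(\sigma,\cdot)$. The limiting dynamics studied by Esponda et al. (2021) are
$$\dot\sigma\in\mathcal B(\sigma)-\sigma.\tag{4}$$
A non-empty compact set $\mathcal C$ is *attracting* if the solutions started in some neighbourhood of $\mathcal C$ approach it uniformly.

**Corollary 5.3.** *Under Assumption 4.1, every attracting set of (4) contains a Berk–Nash equilibrium of the problem without shocks. More precisely, it contains a $\sigma$ supported on $\arg\max_a\pi_a(u_a)$ for some $u\in\arg\min_VK(\sigma,\cdot)$.*

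In a regression model, therefore, no cycle that avoids the equilibria can be attracting.

## 6 Applications

**Pricing.** A monopolist chooses among prices $P_1,\dots,P_n$ and believes that demand is $\theta_1-\theta_2P_a$ plus Gaussian noise. Its prior has a density bounded below on a box. True demand at each price has any law with finite fourth moment. Then $V$ is a polytope, $\pi_a(x)=P_ax$, and $K_a$ is quadratic. By Theorem 4.5, with Gumbel shocks its demand forecasts and price frequencies converge, for any number of prices and any discount factor. The same holds for polynomial demand curves and for logistic purchase models.

**Boltzmann exploration.** Suppose a bandit algorithm refits a regression model by maximum likelihood on all past data, and samples from the softmax of its predicted rewards. By (1) and (10) below, the estimate is within $O(t^{-1/8})$ of $u_t$. Lemma A.1 then gives convergence for analytic models at every temperature, however large the misspecification.

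## 7 Conclusion

For identified regression models with at least three actions, a regular choice rule guarantees convergence of misspecified Bayesian learning exactly when it is logit. The reason is that logit choice makes the on-policy gradient of the log loss integrable. Our results concern one agent, finitely many actions, one index per action, and no signal observed before acting. Without shocks we exclude attracting cycles that avoid equilibrium, but we do not prove almost sure convergence.

## Appendix A. Proofs and Derivations

Positive constants $c,C$ may change between lines and never depend on $t$. In almost sure bounds they may depend on the sample path.

### A.1 Proof of Proposition 4.3

Write $g_a=e^{\pi_a/\tau}$. Then $\partial_a\Phi(u)=g_a(u_a)K_a'(u_a)=Z(u)q_a(u)K_a'(u_a)$, which is (2). The remainder in (3) is
$$\sum_a\int_{u_a}^{u_a'}\big(g_a(x)-g_a(u_a)\big)K_a'(x)\,dx .$$
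It is $O(|u'-u|^2)$ because $g_a$ is Lipschitz and $K_a'$ is bounded on $I$.

For Part 2, the substitution $z=e^{(x-r_a)/\tau}$ gives
$$\int_{r_a}^{u_a}e^{x/\tau}\mathcal L'(x-r_a)\,dx=e^{r_a/\tau}f\big(e^{(u_a-r_a)/\tau}\big).$$
Finally $f(1)=0$, and $f$ is convex because $\mathcal L'$ is non-decreasing. ∎

### A.2 A Deterministic Convergence Lemma

Put $\gamma_t=1/(t+1)$ and $\epsilon_t=t^{-1/10}$.

**Lemma A.1.** *For $t\ge t_0$, let $\sigma_t$ and $p_t$ lie in a compact set of fully supported distributions. Suppose that*
$$\sigma_{t+1}=(1-\gamma_t)\sigma_t+\gamma_tp_t,\qquad u_t=\hat u(\sigma_t),\qquad|p_t-q(u_t)|\le C\epsilon_t .$$
*Then $\Phi(u_t)$ converges, $\sigma_t-q(u_t)\to0$, and the limit points of $(u_t)$ form a connected set of equilibria. If the model is analytic, $u_t$ converges.*

**Proof.** Set $d_t=|u_{t+1}-u_t|$, $\nu_t=d_t/\gamma_t$ and $z_t=|\sigma_t-q(u_t)|$.

**Step 1: descent of $\Phi$.** We use the standard follow-the-leader comparison (Kalai and Vempala, 2005). By (1),
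$$K(\sigma_{t+1},u_{t+1})-K(\sigma_{t+1},u_t)\le-\lambda d_t^2,\qquad K(\sigma_t,u_{t+1})-K(\sigma_t,u_t)\ge0 .$$
Since $K$ is linear in $\sigma$, it follows that
$$K(p_t,u_{t+1})-K(p_t,u_t)\le-\lambda d_t^2/\gamma_t .$$
The left side is at least $-Cd_t$, so $d_t\le C\gamma_t$. Replacing $p_t$ by $q(u_t)$ changes it by at most $C\epsilon_td_t$. As $Z$ is bounded above and below on $V$, equation (3) gives
$$\Phi(u_{t+1})-\Phi(u_t)\le-c\gamma_t\nu_t^2+C\gamma_t\epsilon_t\nu_t+C\gamma_t^2\nu_t^2 .$$
By Young's inequality, for large $t$,
$$\Phi(u_{t+1})-\Phi(u_t)\le-c\gamma_t\nu_t^2+C\gamma_t\epsilon_t^2.\tag{5}$$

**Step 2: a strict Lyapunov function.** Since $q$ is Lipschitz,
$$z_{t+1}\le(1-\gamma_t)z_t+C\gamma_t(\nu_t+\epsilon_t).$$
Convexity of the square yields
$$z_{t+1}^2\le(1-\gamma_t)z_t^2+C\gamma_t(\nu_t^2+\epsilon_t^2).\tag{6}$$
Also $\epsilon_{t+1}^2=(1-\gamma_t)^{1/5}\epsilon_t^2\le(1-\gamma_t/5)\epsilon_t^2$. Define
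$$\mathcal E_t=\Phi(u_t)+\eta z_t^2+\eta'\epsilon_t^2,\qquad s_t=(\nu_t^2+z_t^2+\epsilon_t^2)^{1/2}.$$
Choose $\eta>0$ small and then $\eta'$ large. By (5) and (6), for large $t$,
$$\mathcal E_{t+1}\le\mathcal E_t-c\gamma_ts_t^2.\tag{7}$$
As $\mathcal E_t$ is bounded below, it converges to some $\Phi_\infty$, and $\sum_t\gamma_ts_t^2<\infty$.

By (6), the upward increments of $z_t^2$ are summable, so $z_t^2$ converges. Its limit is zero, since $\sum\gamma_tz_t^2<\infty$ and $\sum\gamma_t=\infty$. Hence $\Phi(u_t)\to\Phi_\infty$.

If $u_t\to u$ along a subsequence, then $\sigma_t\to q(u)$ along it. By continuity $u$ minimises $K(q(u),\cdot)$, so it is an equilibrium. The limit set is connected because $V$ is compact and $d_t\to0$.

**Step 3: the analytic case.** We adapt the finite-length argument of Attouch and Bolte (2009), using the following result.

> **Bolte et al. (2007, Theorem 3.1).** Let $F:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be subanalytic, with closed domain on which it is continuous, and let $\partial F$ be its limiting subdifferential. If $0\in\partial F(\bar u)$, there are $\vartheta\in[0,1)$ and $C$ such that $|F(u)-F(\bar u)|^\vartheta\le C\operatorname{dist}(0,\partial F(u))$ for $u$ in the domain near $\bar u$, with the convention $0^0=0$.

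Take $F=\Phi$ on $V$ and $F=+\infty$ elsewhere. Since $u_t$ minimises $K(\sigma_t,\cdot)$ on $V$, the vector $-\nabla_uK(\sigma_t,u_t)$ is a Fréchet normal to $V$ at $u_t$. Therefore
$$\nabla\Phi(u_t)-Z(u_t)\nabla_uK(\sigma_t,u_t)\in\partial F(u_t).$$
By (2), this vector has norm at most $Cz_t$. The same argument gives $0\in\partial F(\bar u)$ at every equilibrium $\bar u$.

The limit set is compact and $\Phi=\Phi_\infty$ on it. Cover it by finitely many neighbourhoods from the quoted theorem. This gives one $\vartheta\in[\frac12,1)$ with $|\Phi(u_t)-\Phi_\infty|^\vartheta\le Cz_t$ for large $t$.

By (7), $e_t=\mathcal E_t-\Phi_\infty$ is positive for large $t$. Since $2\vartheta\ge1$ and $z_t,\epsilon_t$ are bounded, $e_t^\vartheta\le Cs_t$. Concavity and (7) now give
$$e_t^{1-\vartheta}-e_{t+1}^{1-\vartheta}\ge(1-\vartheta)\frac{e_t-e_{t+1}}{e_t^\vartheta}\ge c\gamma_ts_t\ge cd_t .$$
Thus $\sum_td_t<\infty$, and $u_t$ converges. ∎

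### A.3 Proof of Theorem 4.5

**Step 1: choice is nearly myopic when beliefs are concentrated.** Put
$$L(v)=\tau\log\sum_ae^{v_a/\tau},\qquad\pi(u)=(\pi_a(u_a))_a,\qquad\bar\pi=\int\pi\,d\mu .$$
Let $W(\mu)$ be the agent's subjective value at belief $\mu$, before it sees the shocks, and let $\mu'$ denote its next belief. With Gumbel shocks, the optimal choice probabilities are proportional to
$$\exp\Big(\frac{\bar\pi_a+\delta\,\mathbb E_\mu[W(\mu')\mid a]}{\tau}\Big)$$
(Rust, 1987). The agent can ignore all future data, and it cannot do better than if it were told $u$. Hence
$$L(\bar\pi)\le(1-\delta)W(\mu)\le\int L(\pi(u))\,\mu(du).$$
Under the agent's own model $\mu'$ has mean $\mu$, and $L$ is convex. So the same two bounds hold for $(1-\delta)\mathbb E_\mu[W(\mu')\mid a]$, for every $a$. They differ by at most $\int\|\pi(u)-\bar\pi\|_\infty\,\mu(du)$.

Consequently all the $p_t$ lie in a fixed compact convex set of fully supported distributions. Since the softmax and $\pi$ are Lipschitz, also
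$$|p_t-q(u')|\le C\int|u-u'|\,\mu_t(du)\qquad\text{for every }u'\in V.\tag{8}$$

**Step 2: the log-likelihood.** Define $\sigma_t=\frac1t\sum_{s=0}^{t-1}p_s$ and $u_t=\hat u(\sigma_t)$. Then $\sigma_t$ obeys the recursion of Lemma A.1 exactly.

Let $\xi_i$ be martingale differences in a separable Hilbert space, with bounded second moments. Then $\sum_i i^{-3/4}\xi_i$ converges almost surely, and Kronecker's lemma gives $\sum_{i\le m}\xi_i=o(m^{3/4})$. Applied to the action indicators, this gives
$$|\hat\sigma_t-\sigma_t|\le Ct^{-1/4}.\tag{9}$$
Apply it also to $\ell_a(\cdot,Y_{a,i})-K_a$ in the Sobolev space $H^1(I)$, whose norm controls the supremum norm. Combining the two bounds, almost surely,
$$\sup_{u\in V}\Big|\frac1t\sum_{s=1}^t\ell_{a_s}(u_{a_s},y_s)-K(\sigma_t,u)\Big|\le Ct^{-1/4}.\tag{10}$$

**Step 3: posterior concentration.** If $|u-u_t|\ge\epsilon_t$, then (1) gives $K(\sigma_t,u)-K(\sigma_t,u_t)\ge\lambda t^{-1/5}$. If $|u-u_t|\le t^{-1/4}$, this difference is at most $Ct^{-1/4}$. Bayes' rule, (10) and the bound on prior mass give
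$$\mu_t\big(|u-u_t|\ge\epsilon_t\big)\le Ct^{k/4}\exp\big(Ct^{3/4}-\lambda t^{4/5}\big).$$
Hence $\int|u-u_t|\,d\mu_t\le C\epsilon_t$, and (8) yields $|p_t-q(u_t)|\le C\epsilon_t$.

Lemma A.1 therefore applies on almost every path. Together with (9), it proves Parts 1 and 2 and the analytic case of Part 3. The remaining case holds because a non-empty, countable, connected subset of $\mathbb R^n$ is a point. ∎

### A.4 Proof of Theorem 5.2

Part 1 is Theorem 4.5 with $\delta=0$, after adding $\tau\log c_a$ to the payoff of $a$. For Part 2, write $J_{ab}=\partial_b\log Q_a$.

**Step 1: a failure of independence.** Suppose $J_{ab}=J_{cb}$ everywhere, for all distinct $a,b,c$. Then $\log(Q_a/Q_c)$ depends only on $v_a$ and $v_c$. By translation invariance it equals $\psi_{ac}(v_a-v_c)$ for a $C^1$ function $\psi_{ac}$.

These functions satisfy $\psi_{ab}(x+y)=\psi_{ac}(x)+\psi_{cb}(y)$. Differentiating in $x$ and in $y$ shows that they are all affine with a common slope. The slope is positive because $\partial_bQ_a<0$, so $Q$ is logit.

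If $Q$ is not logit, we may therefore relabel actions so that $J_{12}\ne J_{32}$ at some point $v^\circ$. From now on $J$ is evaluated there, and $q^\circ=Q(v^\circ)$.

**Step 2: a plane with expansion and rotation.** For a positive vector $w$, define
$$N_w(x,y)=\sum_{a,b}w_ax_aJ_{ab}y_b,\qquad\mathcal H_w=\{x:\ w^\top x=0,\ x_a=0\text{ for }a>3\}.$$
The rows and columns of the Jacobian of $Q$ sum to zero, so
$$N_{q^\circ}(x,x)=\tfrac12\sum_{a\ne b}(-\partial_bQ_a)(x_a-x_b)^2 .$$
This is positive unless $x$ is constant, and $\mathcal H_{q^\circ}$ contains no non-zero constant vector. By continuity, the symmetric part of $N_w$ is positive definite on the plane $\mathcal H_w$ for all $w$ near $q^\circ$.

Take the basis $x=(w_2,-w_1,0,\dots)$, $y=(w_3,0,-w_1,0,\dots)$ of $\mathcal H_w$. Direct expansion gives
$$\frac{N_w(x,y)-N_w(y,x)}{w_1}=w_1w_2(J_{23}-J_{13})+w_2w_3(J_{31}-J_{21})+w_1w_3(J_{12}-J_{32}).$$
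This polynomial is not identically zero. Fix $w$ near $q^\circ$ at which it does not vanish.

Let the columns of $X\in\mathbb R^{n\times2}$ be a basis of $\mathcal H_w$ that is orthonormal for the symmetric part of $N_w$. Let $R$ be rotation by a right angle. Then
$$X^\top w=0,\qquad X^\top\operatorname{diag}(w)JX=\mathrm{Id}+\kappa R,\qquad\kappa\ne0.\tag{11}$$

**Step 3: the model.** Let $x_a^\top$ be the rows of $X$. The agent believes that the payoff of $a$ is $N(v_a^\circ+x_a^\top\theta,1)$, with $\theta$ uniform on the disc $|\theta|\le\varrho$. The true law is $N(v_a^\circ+\rho_a,1)$, where $\rho_a=\Lambda w_a/q_a^\circ$. Here $V$ is a filled ellipse and each $K_a$ is a strictly convex quadratic. So the model is analytic and satisfies Assumption 4.1.

Define
$$h(\theta)=\sum_aQ_a(v^\circ+X\theta)\rho_ax_a,\qquad H(\theta)=\sum_aQ_a(v^\circ+X\theta)x_ax_a^\top .$$
By (11), $h(0)=0$ and $Dh(0)=\Lambda(\mathrm{Id}+\kappa R)$. Each $H(\theta)$ is positive definite, and $H_0=H(0)$ does not depend on $\Lambda$.

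Write $|H_0|$ for the operator norm, and choose $\Lambda\ge3|H_0|$ with $\Lambda|\kappa|>|H_0|$. We have
$$(R\theta)^\top\big(h(\theta)-H(\theta)\theta\big)=\Lambda\kappa|\theta|^2-(R\theta)^\top H_0\theta+o(|\theta|^2).$$
We can therefore choose $\varrho$ so small that
$$h(\theta)-H(\theta)\theta\ \text{ is not a multiple of }\theta\qquad(0<|\theta|\le\varrho).\tag{12}$$

**Step 4: the only possible limit is zero.** On the disc, the posterior density is proportional to $\exp(S_t^\top\theta-\frac12\theta^\top M_t\theta)$, where
$$S_t=\sum_{s\le t}x_{a_s}(y_s-v^\circ_{a_s}),\qquad M_t=\sum_{s\le t}x_{a_s}x_{a_s}^\top .$$
Let $m_t$ be its mean, so that $p_t=Q(v^\circ+Xm_t)$. If $(S_t/t,M_t/t)\to(\bar S,\bar M)$ with $\bar M$ positive definite, the posterior concentrates at the unique maximiser of $\bar S^\top\theta-\frac12\theta^\top\bar M\theta$ on the disc.

The $p_t$ are uniformly positive. By the martingale law of large numbers, up to a null set, convergence of $p_t$ implies convergence of $\hat\sigma_t$. That in turn implies convergence of $(S_t/t,M_t/t)$ with a positive definite second limit, and hence of $m_t$. Convergence of $\mu_t$ also implies convergence of $m_t$. So it suffices to show that $m_t$ almost surely does not converge.

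If $m_t\to\bar\theta$, the same law of large numbers gives $S_t/t\to h(\bar\theta)$ and $M_t/t\to H(\bar\theta)$. Then $\bar\theta$ is the maximiser just described. Its first-order condition makes $h(\bar\theta)-H(\bar\theta)\bar\theta$ a multiple of $\bar\theta$, so $\bar\theta=0$ by (12).

It remains to show that the event $E=\{m_t\to0\}$ is null. On $E$ we have $S_t/t\to0$ and $M_t/t\to H_0$ almost surely.

**Step 5: linearisation.** For $s\in[0,1]$, let $\Gamma_t(s)$ be the posterior covariance when $S_t$ is replaced by $sS_t$. At $s=0$ the mean is zero by symmetry. Differentiating the mean in $s$ gives
$$m_t=\Big(\int_0^1\Gamma_t(s)\,ds\Big)S_t .$$
Under this modified posterior, $\sqrt t(\theta-sM_t^{-1}S_t)$ is a centred Gaussian with covariance $(M_t/t)^{-1}$, conditioned on a disc. On $E$, for large $t$, that disc contains the ball of radius $\varrho\sqrt t/2$ about zero. Hence $t\Gamma_t(s)\to H_0^{-1}$ on $E$, uniformly in $s$.

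Let $\mathcal F_t$ be the history up to period $t$. Since $\mathbb E[S_{t+1}-S_t\mid\mathcal F_t]=h(m_t)$,
$$S_{t+1}=\Big(\mathrm{Id}+\frac{A_t}t\Big)S_t+\xi_{t+1},\qquad A_t=t\Big(\int_0^1Dh(sm_t)\,ds\Big)\Big(\int_0^1\Gamma_t(s)\,ds\Big).\tag{13}$$
The matrix $A_t$ is $\mathcal F_t$-measurable, and on $E$ it converges to $A=\Lambda(\mathrm{Id}+\kappa R)H_0^{-1}$. The $\xi_t$ are martingale differences with uniformly bounded conditional fourth moments. The Gaussian outcome noise bounds their conditional second moments below.

**Step 6: zero is avoided.** We give a direct argument of the type used by Pemantle (1990) and Brandière and Duflo (1996). The constants in this step are deterministic and independent of $T$.

Use the inner product $\langle x,y\rangle=x^\top H_0^{-1}y$ and its norm $\|\cdot\|$. Then
$$\langle x,Ax\rangle=\Lambda|H_0^{-1}x|^2\ge3\|x\|^2 .$$
Put $\tilde A_t=A_t$ if $\|A_t-A\|\le1$, and $\tilde A_t=A$ otherwise. For all $x$,
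$$(1+2/t)\|x\|\le\|(\mathrm{Id}+\tilde A_t/t)x\|\le(1+C/t)\|x\|.$$

Fix $T$, and define $\Pi_T=\mathrm{Id}$ and $\Pi_{t+1}=(\mathrm{Id}+\tilde A_t/t)\Pi_t$. For $t>T$ the matrix $\Pi_t$ is $\mathcal F_{t-1}$-measurable, and
$$\|\Pi_t^{-1}\|\le\frac{T(T+1)}{t(t+1)}\quad(t\ge T),\qquad\|\Pi_t\|\le C\quad(T\le t\le2T).$$
The martingale series
$$\zeta_T=S_T+\sum_{t>T}\Pi_t^{-1}\xi_t$$
therefore converges almost surely and in $L^4$. By orthogonality, keeping only the terms with $t\le2T$,
$$\mathbb E[\|\zeta_T\|^2\mid\mathcal F_T]\ge\|S_T\|^2+cT .$$
By Burkholder's inequality and the bound on $\Pi_t^{-1}$,
$$\mathbb E[\|\zeta_T\|^4\mid\mathcal F_T]\le C(\|S_T\|^4+T^2).$$
Cauchy–Schwarz now gives $\mathbb P(\zeta_T\ne0\mid\mathcal F_T)\ge c$.

Let $E_T=E\cap\{\tilde A_t=A_t\text{ for all }t\ge T\}$. On $E_T$, equation (13) shows that the partial sums of $\zeta_T$ equal $\Pi_t^{-1}S_t$. These tend to zero, since $S_t=o(t)$. Thus $\zeta_T=0$ on $E_T$.

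The events $E_T$ increase with $T$, so $\mathbb P(E_{T_0}\mid\mathcal F_T)\le1-c$ for all $T\ge T_0$. Lévy's zero-one law gives $\mathbb P(E_{T_0})=0$. Up to a null set $E$ is the union of the $E_{T_0}$, so $\mathbb P(E)=0$. ∎

### A.5 Proof of Corollary 5.3

The argument uses the persistence of attracting sets under perturbation, as in Benaïm et al. (2012). Write $q^\tau$ for the logit map at temperature $\tau$. The correspondence $\mathcal B$ has closed graph and compact convex values.

Suppose that $\tau_j\to0$, that the $\sigma^j$ are fully supported, and that
$$\sigma^j\to\sigma,\qquad\hat u(\sigma^j)\to u,\qquad q^{\tau_j}(\hat u(\sigma^j))\to\beta .$$
By continuity of $K$ and $\pi$,
$$u\in\arg\min_VK(\sigma,\cdot),\qquad\operatorname{supp}\beta\subset\arg\max_a\pi_a(u_a).\tag{14}$$
In particular $\beta\in\mathcal B(\sigma)$.

Let $\mathcal C$ be attracting. For small $\varepsilon>0$, there is $T>0$ such that every solution of (4) starting within $2\varepsilon$ of $\mathcal C$ is within $\varepsilon$ of it at time $T$. Choose a fully supported $\sigma_{t_0}$ within $2\varepsilon$ of $\mathcal C$, and run
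$$\sigma_{t+1}=(1-\gamma_t)\sigma_t+\gamma_tq^\tau(\hat u(\sigma_t)),\qquad t\ge t_0 .$$
Interpolate linearly, giving step $t$ duration $\gamma_t$.

These paths are uniformly Lipschitz. By (14) and compactness, their position–velocity pairs approach the graph of (4) uniformly as $\tau\to0$ and $t_0\to\infty$. For an upper semicontinuous inclusion with compact convex values, any uniform limit of such paths is a solution (Aubin and Cellina, 1984, Chapter 1, Section 4).

By Arzelà–Ascoli, for small $\tau$ and large $t_0$, every segment of duration $T$ that starts within $2\varepsilon$ of $\mathcal C$ must therefore end within $2\varepsilon$ of it. By induction, the path is within $2\varepsilon$ of $\mathcal C$ at all multiples of $T$.

For fixed $\tau$, Lemma A.1 applies to this sequence. It yields a limit point $\sigma^\tau$ within $2\varepsilon$ of $\mathcal C$ that satisfies $\sigma^\tau=q^\tau(\hat u(\sigma^\tau))$. Let $\varepsilon$ and $\tau$ tend to zero and pass to a convergent subsequence. The limit $\sigma$ lies in $\mathcal C$, and (14) holds with $\beta=\sigma$. ∎
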